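\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\bA}{\bar A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{Proj}

\begin{document}
\title{Decentralized DC optimal power flow\\ without condition numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{DC optimal power flow without condition numbers}
\institute{}
\maketitle

\begin{abstract}
DC optimal power flow is the basic application of decentralized optimization in power systems. Convergence bounds for it come from the general theory of affine constraints and contain condition numbers that grow with the size of the grid. We show that this growth can be avoided.

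On any network with $m$ lines we find a dispatch that meets all loads and generator limits exactly, satisfies the limit and the flow equation of every line up to a fraction $\eps$ of that line's rating, and costs at most the optimum plus $\delta$. Up to logarithmic factors, this takes $m/\eps$ operations or $\tau/\eps$ rounds of short messages. Here $\tau$ is the time needed to compute sums over connected parts of the network; for planar networks it is essentially the diameter. A variant returns an exactly feasible dispatch that is as cheap, up to $\delta$, as any dispatch that withstands such errors.

We also prove lower bounds. Every graph requires $\tau$ rounds, and some graphs require $\Omega(\tau/\eps)$ rounds of any randomized algorithm. Removing the tolerance from the flow equations, or making the dependence on $\eps$ logarithmic, is as hard as general linear programming.
\end{abstract}

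\section{Introduction}

A system operator repeatedly chooses the cheapest generation that serves the demand without overloading a line. The standard model of this task is DC optimal power flow (DC-OPF). When costs and loads belong to many independent agents, one would like the buses to solve the problem by talking to their neighbours. Whether this can work on a large grid depends on how the number of communication rounds grows with the grid.

Distributed methods for power systems are surveyed in \cite{molzahn}. They include dual gradient methods \cite{necoara} and ADMM \cite{erseghe}. Yarmoshik, Rogozin, Khamisov, Dvurechensky and Gasnikov \cite{source} treat DC-OPF as a convex problem with coupled and shared affine constraints and obtain the rate $1/N$ with the Extragradient method. Optimal first-order methods are now known for general equality constraints \cite{coupled,mixed,cross}. These bounds depend on condition numbers of the constraint matrix and of the communication graph. In DC-OPF both matrices are built from graph Laplacians, and already a square grid of $n$ buses with identical lines has a Laplacian with condition number of order $n$. Interior point methods avoid condition numbers, but their running time bounds are superlinear, for example about $n^{3/2}$ on planar networks of bounded degree \cite{separable}. Almost linear time flow algorithms \cite{mincost} do not apply, since they do not enforce Kirchhoff's voltage law.

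In this paper we obtain the rate $1/N$ with a constant that is \emph{polylogarithmic on every network}, with the error measured separately on each line. This gives an algorithm with $\tO(m/\eps)$ operations or $\tO(\tau/\eps)$ rounds (Theorem~\ref{th:main}). We know of no earlier bound for DC-OPF on general networks that is nearly linear in $m$ or in $\tau$, even for fixed $\eps$. Theorem~\ref{th:lp} explains why the tolerance takes the form it does. Theorem~\ref{th:lower} shows that the number of rounds is optimal up to logarithmic factors, without any linear span assumption.

The method has three parts.
\begin{enumerate}
\item Kirchhoff's current law is imposed on a hierarchy of cuts, and the voltage law on a family of loops of all scales. The use of cuts comes from approximate maximum flow \cite{sherman13}. The loops are a dual form of the $\ell_1$ oblivious routing of \cite{rozhon}. Formulations of DC-OPF on a cycle basis are well known \cite{horsch}.
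\item The resulting problem is solved by a single-loop method. It combines the exponential method of multipliers \cite{tseng}, the extrapolation of \cite{cp} and Sherman's area convexity \cite{sherman17}. The closest methods are those of \cite{jt,cgs}.
\item Costs and generator limits are kept in a subproblem on the hierarchy. We solve it to high accuracy in polylogarithmically many parallel steps, by proximity scaling in the spirit of \cite{hs}.
\end{enumerate}

\section{Problem Statement}

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ buses and $m$ arbitrarily oriented lines. Its incidence matrix $B$ satisfies $(B^\top\theta)_e=\theta_u-\theta_v$ for $e=(u,v)$. Line $e$ has reactance $X_e>0$ and rating $F_e>0$, and $X$ is the diagonal matrix of reactances. The DC-OPF problem is
\begin{subequations}\label{eq:opf}
\begin{align}
c^*=\min_{p,f,\theta}~& c(p)=\sum_{v\in V}c_v(p_v),\\
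\text{s.t. }& p^{\min}\le p\le p^{\max},\quad Bf=p,\\
& f=X^{-1}B^\top\theta,\quad |f|\le F.
\end{align}
\end{subequations}
Here $p$ is the vector of net injections, $f$ of line flows and $\theta$ of phase angles. A fixed load has $p_v^{\min}=p_v^{\max}$. A \emph{dispatch} is a vector $p$ with $p^{\min}\le p\le p^{\max}$ and $\sum_vp_v=0$. Its physical flow is
\[
f(p)=X^{-1}B^\top(BX^{-1}B^\top)^+p .
\]

\begin{definition}
A dispatch $p$ is \emph{$\eps$-feasible} if there are $f$ and $\theta$ with
\begin{equation}\label{eq:feas}
Bf=p,\qquad |f|\le(1+\eps)F,\qquad |f-X^{-1}B^\top\theta|\le\eps F.
\end{equation}
\end{definition}
Thus power is conserved exactly at every bus, and the two errors on a line are small relative to its own rating. Given $\eps,\delta\in(0,1]$, we look for an \emph{$(\eps,\delta)$-solution}: an $\eps$-feasible dispatch with $c(p)\le c^*+\delta$.

In the decentralized problem $G$, $X$ and $F$ are public, and the buses may be programmed in advance using these data. Only bus $v$ knows $c_v$, $p_v^{\min}$ and $p_v^{\max}$, and it must output $p_v$. In one round each line carries one word of $\lceil\log_2n\rceil$ bits in each direction. Local computation is free. This is the CONGEST model with known topology \cite{hwz}.

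\section{Mathematical setting}

\begin{assumption}\label{as:data}
Problem \eqref{eq:opf} is feasible. For a public integer $U$, all ratings and injection limits are multiples of $1/U$ of absolute value at most $U$, and $1/U\le X_e\le U$.
\end{assumption}

\begin{assumption}\label{as:cost}
Each $c_v$ is convex and $U$-Lipschitz on $[p_v^{\min},p_v^{\max}]$. Given a price $a$, an oracle returns the maximum of $ax-c_v(x)$ on this interval and a maximizer.
\end{assumption}
Neither smoothness, strong convexity nor strict feasibility is required. We use the following conventions.
\begin{itemize}
\item $\tO(\cdot)$ hides a fixed power of $\log(nU/(\eps\delta))$.
\item An \emph{operation} is an oracle call or an arithmetic operation on reals, including $\exp$, $\ln$ and square root.
\item Products, quotients, absolute values and exponentials of vectors are taken componentwise.
\item For $S\subseteq V$, $p(S)=\sum_{v\in S}p_v$, and $F(S)$ is the total rating of the lines with exactly one end in $S$.
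\item The \emph{length} of line $e$ is $\ell_e=X_eF_e$, and $\dist$ is the corresponding shortest path distance.
\end{itemize}

Fix a public partition of $V$ into connected sets. In an \emph{aggregation}, every bus starts with a number and ends with the sum of the numbers in its set. Let $\tau=\tau(G)$ be the least number of rounds in which one-word integers can be aggregated deterministically, for the worst partition. If $D$ is the hop diameter of $G$, then $D\le\tau=\tO(D+\sqrt n)$. Moreover, $\tau=\tO(D)$ for planar graphs and for graphs excluding a fixed minor \cite{gh16,gh21}.

A \emph{basic step} is one aggregation or one exchange of a number along every line, together with $\tO(1)$ operations per bus and per line. It takes $\tO(m)$ operations. It takes $\tO(\tau)$ rounds if the numbers sent have $\tO(1)$ bits.

\section{Distributed saddle point problem formulation}

\subsection{Cut constraints}

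We use the following known result on hierarchical congestion approximators.

\begin{lemma}[\cite{rst,peng}; see also \cite{lrw}]\label{lem:cuts}
With high probability one can construct, in $\tO(m)$ operations, partitions $\sV_0=\{V\},\sV_1,\dots,\sV_h$ of $V$, each refining the previous one, with the following property. If $b(V)=0$ and $|b(S)|\le\sigma F(S)$ for all sets $S$ of these partitions, then $b=Bf$ for some $f$ with $|f|\le\alpha_1\sigma F$. Here $h,\alpha_1=\tO(1)$.
\end{lemma}

We may assume that $\sV_1\ne\{V\}$ and that $\sV_h$ consists of singletons. We may also assume that all the sets are connected. Indeed, $F(S)$ is additive over the connected components of $S$, so passing to components only strengthens the hypothesis on $b$. We call the sets of $\sV_1,\dots,\sV_h$ \emph{regions}. Equal sets at different levels count as different regions.

\subsection{Loop constraints}

For $g\in\R^E$ and a walk $Z$, let $g(Z)$ be the sum of $g$ along $Z$, with a minus sign for lines traversed backwards. Let $\ell(Z)$ be the length of $Z$, counted with multiplicity. The voltage law says that the angle differences $g$ satisfy $g(Z)=0$ on every closed walk. We need a small family of closed walks on which this law can be tested with an error.

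The exponential shift clustering \cite{mpx,mpvx} does the following for any $r>0$, in one run of Dijkstra's algorithm. It partitions $V$ into clusters $C$, each spanned by a tree with a root $o_C$. With high probability all root paths have length $O(r\log n)$. Each bus, with probability at least $1/2$, is at distance at least $r$ from the complement of its cluster.

Repeating it $k=O(\log n)$ times, we get, with high probability and for some $\rho=O(\log n)$, $\rho\ge1$, a collection of at most $k$ partitions such that
\begin{enumerate}
\item[(C1)] all root paths have length at most $\rho r$;
\item[(C2)] every bus $v$ lies in some cluster $C$ with $\dist(v,V\setminus C)\ge r$.
\end{enumerate}
Put $r_0=\min_e\ell_e$ and $r_i=(2\rho)^ir_0$. Let $J=\tO(1)$ be the first index with $r_J\ge n\max_e\ell_e$. At each level $0<i<J$ take such a collection for $r=r_i$. At level $0$ take the singletons, and at level $J$ take the single cluster $V$ with any spanning tree. These two levels also satisfy (C1) and (C2).

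For $v\in C$, let $g^C(v)$ be the sum of $g$ along the tree path from $v$ to $o_C$. The \emph{loops} are the closed walks of positive length of the following two kinds.
\begin{enumerate}
\item[(L1)] For a cluster $C$ of level $i$ and a line $e=(u,v)$ with $u,v\in C$, take $u\to v\to o_C\to u$. Then
\[
g(Z)=g_e+g^C(v)-g^C(u),\qquad \ell(Z)\le\ell_e+2\rho r_i .
\]
\item[(L2)] For clusters $C$, $C'$ of levels $i$, $i+1$ with $o_C\in C'$, and for $v\in C\cap C'$, take $v\to o_C\to o_{C'}\to v$. The first leg is in the tree of $C$, and the other two are in the tree of $C'$. Then
\[
g(Z)=g^C(v)+g^{C'}(o_C)-g^{C'}(v),\qquad \ell(Z)\le3\rho r_{i+1}.
\]
\end{enumerate}
There are $\tO(1)$ loops per line and per bus.

\begin{lemma}\label{lem:loops}
If $|g(Z)|\le\sigma\ell(Z)$ for all loops, then there is $\theta$ with $|g-B^\top\theta|\le\alpha_2\sigma\ell$, where $\alpha_2=1+112k\rho^2J$.
\end{lemma}
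\begin{proof}
For a cluster $C$ of level $i$, put
\[
\psi_C(v)=\min\bigl\{1,\ \max\{0,\ 2\dist(v,V\setminus C)/r_i-1\}\bigr\}.
\]
This function is $(2/r_i)$-Lipschitz and vanishes outside $C$. At a given bus at most $k$ weights of level $i$ are nonzero, and by (C2) their sum is at least $1$. Draw a cluster $C_i(v)$ with probability proportional to $\psi_C(v)$, independently for each level.

We have $\dist(v,V\setminus C_{i+1}(v))>r_{i+1}/2=\rho r_i$, so the root of $C_i(v)$ lies in $C_{i+1}(v)$. Hence we can define
\[
\Theta(v)=\sum_{i=0}^{J-1}g^{C_{i+1}(v)}\bigl(o_{C_i(v)}\bigr),\qquad \theta_v=\mathbb E\,\Theta(v).
\]

Fix a line $e=(u,v)$. The level $i$ weight vectors of $u$ and $v$ differ by at most $4k\ell_e/r_i$ in the $1$-norm, and their normalizations differ by at most twice that. So we can couple the draws, level by level, with
\[
\Pr[C_i(u)\ne C_i(v)]\le4k\ell_e/r_i .
\]
Let $j$ be the highest level at which the draws differ. Then $0\le j<J$. Put $C=C_{j+1}(u)=C_{j+1}(v)$.

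The terms of $\Theta(u)$ and $\Theta(v)$ with $i>j$ coincide. By (L2), the $i$-th term of $\Theta(v)$ is within $3\sigma\rho r_{i+1}$ of $g^{C_{i+1}(v)}(v)-g^{C_i(v)}(v)$. Since $g^{C_0(v)}(v)=0$, the terms with $i\le j$ sum to $g^C(v)$ up to $6\sigma\rho r_{j+1}$. The same holds for $u$. Together with (L1) this gives
\[
|\Theta(u)-\Theta(v)-g_e|\le\sigma(\ell_e+14\rho r_{j+1})=\sigma(\ell_e+28\rho^2r_j).
\]
Finally, $\mathbb E\,r_j\le\sum_{i<J}r_i\cdot4k\ell_e/r_i=4kJ\ell_e$. \qed
\end{proof}

\subsection{Saddle point problem}

We use the line loadings $y=f/F\in[-1,1]^E$ as variables. Define matrices $A$, $\bA$ and $R$, with rows indexed by regions $S$ and loops $Z$, by
\begin{align*}
(Ay)_S&=\frac{(B(Fy))(S)}{F(S)}, & (Rp)_S&=\frac{p(S)}{F(S)},\\
(Ay)_Z&=\frac{(\ell y)(Z)}{\ell(Z)}, & (Rp)_Z&=0 .
\end{align*}
The numerator of $(Ay)_S$ is a signed sum of $F_ey_e$ over the boundary of $S$. The numerator of $(Ay)_Z$ is a signed sum of $\ell_ey_e$ along $Z$. The matrix $\bA$ is given by the same sums with all signs positive. For each row we also add an opposite row, in which $A$ and $R$ change sign and $\bA$ does not. There are $M=\tO(m)$ rows in total. Let
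\[
\sP=\{p\text{ a dispatch}:\ |p(S)|\le F(S)\text{ for all regions }S\}.
\]
Then
\begin{equation}\label{eq:norm}
|A|\le\bA,\qquad \bA\one=\one,\qquad \|Rp\|_\infty\le1\ \text{ for }p\in\sP .
\end{equation}
Our saddle point problem is
\begin{equation}\label{eq:spp}
\min_{p\in\sP,\ y\in[-1,1]^E}\ \max_{w\ge0}\ c(p)+\ip{w}{Ay-Rp}.
\end{equation}

\begin{lemma}\label{lem:equiv}
If $(p,f,\theta)$ is feasible for \eqref{eq:opf}, then $p\in\sP$ and $A(f/F)=Rp$. Conversely, if $p\in\sP$, $y\in[-1,1]^E$ and $\|Ay-Rp\|_\infty\le\sigma$, then $p$ is $\alpha\sigma$-feasible, where $\alpha=\alpha_1+\alpha_2=\tO(1)$.
\end{lemma}
\begin{proof}
The first claim follows from $Bf=p$, $|f|\le F$ and $\ell f/F=B^\top\theta$. For the second, Lemma~\ref{lem:cuts} gives $f'$ with $Bf'=p-B(Fy)$ and $|f'|\le\alpha_1\sigma F$. Lemma~\ref{lem:loops} with $g=\ell y$ gives $\theta$ with $|Fy-X^{-1}B^\top\theta|\le\alpha_2\sigma F$. Take $f=Fy+f'$. \qed
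\end{proof}

The matrices may be dense, but they never need to be formed. An entry indexed by a region is stored at the buses of that region. An entry indexed by a loop is stored at the line or the bus that defines the loop.

\begin{lemma}\label{lem:mult}
Multiplication by $A$, $\bA$, $R$ or their transposes takes $\tO(1)$ basic steps.
\end{lemma}
\begin{proof}
The rows of the regions of one level need one aggregation.

For the loops, we first compute all $g^C(v)$ for one partition into clusters. Decompose each tree recursively by removing a centroid. The recursion has $O(\log n)$ stages, and the pieces of one stage are disjoint and connected. Consider the tree path from the centroid of a piece to the centroid of its parent piece. Each of its lines has an end in the piece, so one aggregation per stage gives the sum of $g$ along this path to the whole piece. Adding over the stages, bus $v$ obtains the sum of $g$ from $v$ to the first centroid. It then subtracts the corresponding value of $o_C$, received by one more aggregation.

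The values $g^{C'}(o_C)$ need one aggregation for each pair of partitions at consecutive levels, and the rows (L1) need one exchange per partition. For $\bA$ we use the same procedure with every tree line oriented towards the root. Aggregation is a symmetric linear map, so the transposes are obtained by running these steps in reverse order. \qed
\end{proof}

\subsection{Comparison with \cite{source}}

In \cite{source} the constraints are distributed by means of a graph Laplacian, and residuals are measured in the Euclidean norm. Local residuals are a weak certificate. On a path of $n$ buses, an imbalance of size $\sigma$ at each bus can add up to a flow of order $n\sigma$, and angle errors add up along a cycle in the same way. Problem \eqref{eq:spp} has separate multipliers for such accumulated errors at every scale. This is why the loss $\alpha$ in Lemma~\ref{lem:equiv} is only polylogarithmic. Since that lemma uses the maximum norm, we need a method that works in this norm.

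\section{Algorithm}

Algorithm~\ref{alg} keeps the multipliers $w_t$ exponential in the accumulated residual $s_t$. Each line has its own step size $1/d_{t,e}$, set by the multipliers of the cuts and loops through it. No bound on the optimal multipliers is needed.

\begin{algorithm}[ht]
\caption{Decentralized exponential multipliers for problem \eqref{eq:opf}}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\beta=24$, $\omega=\delta/(48M)$, $y_0=0$, $s_0=0$, $w_0=\omega\one$, $d_0=\bA^\top w_0$.
\FOR{$t=1,\dots,N$}
\STATE Compute $z_t=s_{t-1}+Ay_{t-1}-\frac12\bA y_{t-1}^2$.
\STATE Make the dispatch step
\[
p_t\approx\arg\min_{p\in\sP}\ c(p)+\beta\omega\sum_{i=1}^M\exp\bigl((z_t-Rp)_i/\beta\bigr).
\]
\STATE Compute $u_t=z_t-Rp_t$, \ $w_t=\omega\exp(u_t/\beta)$, \ $d_t=\bA^\top w_t$.
\STATE Make the flow step
\[
y_t=\proj_{[-1,1]^E}\bigl((d_{t-1}y_{t-1}-A^\top w_t)/d_t\bigr).
\]
\STATE Compute $s_t=s_{t-1}+Ay_t-Rp_t$.
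\ENDFOR
\ENSURE $\hat p_N=\frac1N\sum_{t=1}^Np_t$.
\end{algorithmic}
\end{algorithm}

Both steps may be inexact. With $\xi=\delta/4$, we only require that $p_t\in\sP$, $y_t\in[-1,1]^E$ and
\begin{align}
c(p_t)-c(p)-\ip{w_t}{R(p_t-p)}&\le\xi &&\text{for all }p\in\sP,\label{eq:P}\\
\ip{A^\top w_t+d_ty_t-d_{t-1}y_{t-1}}{y_t-y}&\le\xi &&\text{for all }y\in[-1,1]^E.\label{eq:Y}
\end{align}
For $\xi=0$ these are the optimality conditions of the two steps.

\section{Convergence and iteration cost analysis}

\subsection{Bound on the multipliers}

Put $\Omega=2nU^2$. The costs of any two dispatches differ by at most $\Omega$.

\begin{lemma}\label{lem:conv}
Suppose that \eqref{eq:P} and \eqref{eq:Y} hold for $t\le N$, and let $\hat y_N=\frac1N\sum_{t=1}^Ny_t$. Then $\|w_N\|_1\le N(\delta+\Omega)/21$, and
\[
c(\hat p_N)\le c^*+\delta,\qquad
\|A\hat y_N-R\hat p_N\|_\infty\le\frac{24\ln\bigl(3MN(1+\Omega/\delta)\bigr)+3}{N}.
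\]
\end{lemma}
\begin{proof}
Let $p^*$ and $y^*=f^*/F$ come from a solution of \eqref{eq:opf}, so that $Ay^*=Rp^*$. Put $y_{-1}=0$, $u_0=0$, $e_0=0$ and
\begin{gather*}
\Delta_t=y_t-y_{t-1},\qquad q_t=s_t-u_t=A\Delta_t+\tfrac12\bA y_{t-1}^2,\\
e_t^2=\ip{d_{t-1}}{\Delta_t^2},\qquad \chi_t^2=\sum_i\frac{(w_{t,i}-w_{t-1,i})^2}{w_{t-1,i}} .
\end{gather*}

\emph{Stability.} We have
\[
u_t-u_{t-1}=A(2y_{t-1}-y_{t-2})-Rp_t-\tfrac12\bA(y_{t-1}^2-y_{t-2}^2).
\]
By \eqref{eq:norm} its entries are at most $9/2$, so $w_t\le\frac43w_{t-1}$ and $d_t\le\frac43d_{t-1}$. Since $x\ln x-x+1\ge\frac38(x-1)^2$ for $0<x\le\frac43$,
\begin{equation}\label{eq:kl}
\ip{w_t}{u_t-u_{t-1}}-\beta\|w_t\|_1+\beta\|w_{t-1}\|_1\ge\tfrac38\beta\chi_t^2=9\chi_t^2 .
\end{equation}

\emph{One iteration.} Define
\[
\Psi_t=\beta\|w_t\|_1+\ip{w_t}{q_t},\qquad Q_t=\ip{d_t}{y_ty^*-\tfrac12y_t^2}.
\]
From \eqref{eq:kl} and $u_t+q_t=s_t$ we get
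\begin{equation}\label{eq:psi}
\Psi_t-\Psi_{t-1}\le\ip{w_t}{Ay_t-Rp_t}+\ip{w_t-w_{t-1}}{q_{t-1}}-9\chi_t^2 .
\end{equation}
Adding \eqref{eq:P} at $p^*$ to \eqref{eq:Y} at $y^*$ and using $Ay^*=Rp^*$ gives
\begin{align}
&\ip{w_t}{Ay_t-Rp_t}+c(p_t)-c^*-2\xi\le\ip{d_ty_t-d_{t-1}y_{t-1}}{y^*-y_t}\notag\\
&\qquad=Q_t-Q_{t-1}-\tfrac12\ip{w_t-w_{t-1}}{\bA y_t^2}-\tfrac12e_t^2.\label{eq:q}
\end{align}
The equality uses $2y_{t-1}y_t=y_{t-1}^2+y_t^2-\Delta_t^2$.

In the sum of \eqref{eq:psi} and \eqref{eq:q}, the vector $w_t-w_{t-1}$ is paired with
\[
q_{t-1}-\tfrac12\bA y_t^2=A\Delta_{t-1}+\tfrac12\bA(y_{t-2}^2-y_t^2),
\]
whose absolute value is at most $\bA(2|\Delta_{t-1}|+|\Delta_t|)$. By \eqref{eq:norm}, $(\bA|\Delta|)^2\le\bA\Delta^2$ for every $\Delta$. By stability, $\ip{d_{t-1}}{\Delta_{t-1}^2}\le2e_{t-1}^2$. The Cauchy--Schwarz inequality therefore bounds this pairing by
\[
\chi_t\bigl(2\sqrt2\,e_{t-1}+e_t\bigr)\le9\chi_t^2+\tfrac14e_{t-1}^2+\tfrac14e_t^2 .
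\]
Hence $\mathcal E_t=\Psi_t-Q_t+\frac14e_t^2$ satisfies
\[
\mathcal E_t-\mathcal E_{t-1}+c(p_t)-c^*\le2\xi .
\]

\emph{Summation.} We have $\mathcal E_0=\beta\omega M=\delta/2$. Also $q_N\ge-2\cdot\one$ and $Q_N\le\frac12\|d_N\|_1=\frac12\|w_N\|_1$, so $\mathcal E_N\ge21\|w_N\|_1$. Thus
\[
21\|w_N\|_1+\sum_{t=1}^N\bigl(c(p_t)-c^*\bigr)\le N\delta .
\]
This gives the bound on $w_N$ and, by convexity, the bound on the cost. Finally,
\[
N(A\hat y_N-R\hat p_N)=u_N+q_N\le\bigl(\beta\ln(\|w_N\|_1/\omega)+3\bigr)\one .
\]
The rows come in opposite pairs, so the same bound holds for the absolute values. \qed
\end{proof}

\subsection{The dispatch step}

Arrange $V$ and the regions in a tree by inclusion of consecutive levels, and attach one leaf below each singleton of $\sV_h$. Let $H=\tO(1)$ be a power of two that bounds the height. Write $\pi(S)$ for the parent of a node $S$.

Each non-root node gets an interval $I_S$ and a convex function $\phi_S$ on it, extended by $+\infty$ outside. For the leaf of bus $v$ these are $[p_v^{\min},p_v^{\max}]$ and $c_v$. For a region with rows $S+$ and $S-$ they are $[-F(S),F(S)]$ and
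\[
\phi_S(x)=\beta\omega\bigl(e^{(z_{t,S+}-x/F(S))/\beta}+e^{(z_{t,S-}+x/F(S))/\beta}\bigr).
\]
Call $x\in\prod_SI_S$ \emph{balanced} if the value at each region is the sum of the values at its children, and the values at the children of the root sum to zero. Balanced vectors correspond to points $p\in\sP$ through $x_S=p(S)$. The dispatch step minimizes $\sum_S\phi_S(x_S)$ over them.

The stability estimate above holds for every $x\in I_S$. Together with the bound on $w_{t-1}$ from Lemma~\ref{lem:conv}, it shows that all $\phi_S$ are $\Gamma$-Lipschitz on $I_S$ for a known power of two $\Gamma=2^{\tO(1)}$. The conjugate $\phi_S^*(a)=\max_x(ax-\phi_S(x))$ and a maximizer $x_S(a)$ take $O(1)$ operations. For a region this amounts to solving a quadratic equation.

\begin{lemma}\label{lem:tree}
In $\tO(1)$ basic steps one can find a balanced $x$ and subgradients $a'_S\in\partial\phi_S(x_S)$ exist for it such that $\sum_Sa'_S(x'_S-x_S)\ge-\xi/2$ for all balanced $x'$. The corresponding $p_t$ satisfies \eqref{eq:P}.
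\end{lemma}
\begin{proof}
\emph{The dual problem.} Give every node a price $\lambda_S$, fixed at zero on the leaves. Put $a_S=\lambda_{\pi(S)}-\lambda_S$ and $\Phi(\lambda)=\sum_S\phi_S^*(a_S)$. For balanced $x$ we have $\sum_Sa_Sx_S=0$. The constraints are polyhedral and feasible, and each $\phi_S$ has a finite convex extension from $I_S$ to $\R$. Hence Lagrange multipliers exist \cite[Theorem~28.2]{rock}. So $\Phi$ has a minimizer, and every minimizer satisfies $a_S\in\partial\phi_S(x_S^*)$, where $x^*$ is a primal solution.

\emph{Some minimizer has $\|\lambda^*\|_\infty\le2H\Gamma$.} Take a minimizer of least $1$-norm, and suppose that one of its entries exceeds $2H\Gamma$. Let $Y$ be the set of nodes reachable from this node by tree edges along which $\lambda^*$ drops by at most $\Gamma$. Tree paths have at most $2H$ edges, so $\lambda^*>0$ on $Y$, and $Y$ contains no leaf. Each edge leaving $Y$ has $|a_S|>\Gamma$, and lowering the prices on $Y$ slightly decreases this $|a_S|$.

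For a balanced $x$ we can write $\Phi=\sum_S(\phi_S^*(a_S)-a_Sx_S)$. For $|a_S|>\Gamma$ the slope of $\phi_S^*$ is an endpoint of $I_S$, so each term is nondecreasing in $|a_S|$ on either of the two half-lines. Lowering the prices on $Y$ therefore gives a minimizer of smaller norm, a contradiction. Negative entries are treated symmetrically.

\emph{Halving the radius.} Suppose that the box $\{\lambda':\|\lambda'-\lambda\|_\infty\le r\}$ contains a minimizer. Put $\eta=r/(4H)$. Let $\lambda'$ minimize $\Phi$ over the points of the box that differ from $\lambda$ by multiples of $\eta$. We claim that some minimizer of $\Phi$ is within $2H\eta=r/2$ of $\lambda'$.

Among the minimizers in the box, take $\lambda^*$ closest to $\lambda'$ in the $1$-norm, and put $\mu=\lambda^*-\lambda'$. Suppose that an entry of $\mu$ exceeds $2H\eta$. Let $Y$ be the set of nodes reachable from this node by edges along which $\mu$ drops by less than $\eta$. Then $\mu>0$ on $Y$. So $Y$ contains no leaf, and $\lambda'+\eta\one_Y$ is a grid point of the box. Along each edge leaving $Y$, $\mu$ drops by at least $\eta$. Convexity of the term of each such edge gives, for small $s>0$,
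\[
\frac{\Phi(\lambda^*)-\Phi(\lambda^*-s\one_Y)}{s}\ge\frac{\Phi(\lambda'+\eta\one_Y)-\Phi(\lambda')}{\eta}\ge0 .
\]
Thus $\lambda^*-s\one_Y$ is a minimizer in the box closer to $\lambda'$, a contradiction. Negative entries are again symmetric, and the claim follows.

Each node has at most $8H+1$ candidate prices, so $\lambda'$ can be found by dynamic programming. For each candidate price of a node, we add up the best values of the subtrees of its children, including the connecting edges. One designated bus of each child contributes the summand, so a level takes $8H+1$ aggregations. Every bus then holds the tables of all its ancestors. It recovers their prices from the root downwards, using a common rule for ties.

\emph{Recovering $x$.} Start from $\lambda=0$ and $r=2H\Gamma$. After $\tO(1)$ halvings we have $3r\sum_S|I_S|\le\xi/2$. The price differences of some minimizer are within $2r$ of the current $a_S$. By monotonicity of $\partial\phi_S$,
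\[
x_S^*\in I'_S=[x_S(a_S-3r),\ x_S(a_S+3r)].
\]
So a balanced $x\in\prod_SI'_S$ exists. To find one, first compute from the leaves upwards the interval of values that each node can attain. Then go from the root downwards. At each node, start all children at their lower ends and raise them to their upper ends in a fixed order until the required sum is reached. Bisection finds the last child raised in $O(\log n)$ aggregations per level.

Each $x_S\in I'_S$ has a subgradient $a'_S$ with $|a'_S-a_S|\le3r$. For balanced $x'$,
\[
\sum_Sa'_S(x'_S-x_S)=\sum_S(a'_S-a_S)(x'_S-x_S)\ge-\xi/2 .
\]
At a leaf, $a'_S(x'_S-x_S)\le c_v(x'_S)-c_v(x_S)$. At a region, $a'_S(x'_S-x_S)\le\phi'_S(x_S)(x'_S-x_S)$. If $x'$ corresponds to $p\in\sP$, the latter bounds sum to $\ip{w_t}{R(p_t-p)}$. This proves \eqref{eq:P}. \qed
\end{proof}

\subsection{Message length}

\begin{lemma}\label{lem:bits}
Conditions \eqref{eq:P} and \eqref{eq:Y} can be met while sending only numbers of $\tO(1)$ bits.
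\end{lemma}
\begin{proof}
Let $\upsilon=2^{-b}/U$. Call an error \emph{small} if it is at most $2^{\tO(1)}\upsilon$, with a factor that does not depend on $b$. In \eqref{eq:P} and \eqref{eq:Y}, the vectors $w_t$ and $d_t$ are the exact functions of the iterates actually produced. We argue by induction on $t$, so Lemma~\ref{lem:conv} bounds $w_{t-1}$.

Recompute $z_t$ at each iteration from $\sum_{j<t}y_j$, $\sum_{j<t}p_j$ and $y_{t-1}$, so that errors do not accumulate. In all matrix products, round the numbers sent to $\upsilon\Z$. A product has $\tO(1)$ stages with coefficients of size $2^{\tO(1)}$, and $w_t\le\frac43w_{t-1}$. Hence the errors in $z_t$, $w_t$, $d_t$ and $A^\top w_t$ are small.

The two entries of $u_t$ for a singleton region $\{v\}$ sum to at least $-1$. So $d_{t,e}\ge\omega F_e/(2F(\{v\}))=2^{-\tO(1)}$ for each line $e$ at $v$. The flow step, rounded to $\upsilon\Z$, therefore has a small error, and the left side of \eqref{eq:Y} is at most a small number.

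In the dispatch step, replace each computed $\phi_S$ by its piecewise linear interpolant on $I_S\cap\upsilon\Z$. Round its slopes down to $\upsilon\Z$, and normalize it to vanish at the left endpoint. The new function is convex. The slopes of the region functions change by small amounts, and so do the differences of values of each $c_v$. Apply Lemma~\ref{lem:tree} to the new functions, choosing maximizers in $\upsilon\Z$. All prices are dyadic, and all table entries and interval endpoints have a common denominator of $\tO(b)$ bits. So the procedure runs exactly, and it gives $p_t\in\sP$ satisfying \eqref{eq:P} with right side $\xi/2$ plus a small error.

It remains to choose $b=\tO(1)$ so that these small errors are below $\xi/2$. \qed
\end{proof}

\section{Main result}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:data} and~\ref{as:cost} hold. There is a randomized preprocessing of $(G,X,F)$ that takes $\tO(m)$ operations and succeeds with high probability. After it, Algorithm~\ref{alg} with $N=\tO(1/\eps)$ deterministically finds an $(\eps,\delta)$-solution of \eqref{eq:opf}. It can be run in
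\[
\tO(m/\eps)\ \text{ operations}\qquad\text{or in}\qquad\tO(\tau/\eps)\ \text{ communication rounds}.
\]
In particular, it needs $\tO((D+\sqrt n)/\eps)$ rounds on every network and $\tO(D/\eps)$ rounds on planar networks.
\end{theorem}
\begin{proof}
The preprocessing builds the regions, the clusters and the centroid decompositions. By Lemma~\ref{lem:conv}, some $N=\tO(\alpha/\eps)$ gives $c(\hat p_N)\le c^*+\delta$ and $\|A\hat y_N-R\hat p_N\|_\infty\le\eps/\alpha$. By Lemma~\ref{lem:equiv}, $\hat p_N$ is $\eps$-feasible. An iteration takes $\tO(1)$ basic steps by Lemmas~\ref{lem:mult} and~\ref{lem:tree}. By Lemma~\ref{lem:bits}, each of these steps takes $\tO(\tau)$ rounds. \qed
\end{proof}

Condition \eqref{eq:feas} is a backward error: the dispatch is feasible for a slightly disturbed model. We next turn it into a guarantee for the physical flow $f(p)$. If the flow equations are disturbed to $f=X^{-1}B^\top\theta+s$, then the flow with $Bf=p$ is
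\[
f=f(p)+\Pi s,\qquad \Pi=I-X^{-1}B^\top(BX^{-1}B^\top)^+B .
\]
Call a dispatch \emph{$\eps$-secure} if this flow satisfies $|f|\le(1-\eps)F$ for all $|s|\le\eps F$. A secure dispatch is, in particular, exactly feasible for \eqref{eq:opf}.

\begin{corollary}
Suppose that an $\eps$-secure dispatch exists. Within the bounds of Theorem~\ref{th:main} one can find an $(\eps/8)$-secure dispatch whose cost exceeds that of every $\eps$-secure dispatch by at most $\delta$.
\end{corollary}
\begin{proof}
Put $\nu=F+|\Pi|F$. A dispatch is $\eps$-secure exactly when $|f(p)|\le F-\eps\nu$. In particular, $\eps\nu\le F$.

We estimate $\nu$ during preprocessing by Indyk's method \cite{indyk}. If $\zeta$ has independent standard Cauchy entries, then $(\Pi(F\zeta))_e$ is Cauchy with scale $(|\Pi|F)_e$. Medians of the absolute values of $O(\log n)$ samples give all $\nu_e$ within $10\%$ with high probability. It suffices to compute each sample with additive error $1/(100U)$. This is one Laplacian solve, which takes $\tO(m)$ operations \cite{st}.

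From these estimates choose ratings $F'$, on a grid of step $\Theta(\eps/U)$, with
\[
F-\eps\nu/2\le F'\le F-\eps\nu/4 .
\]
Then $F'\ge F/2$, and every $\eps$-secure dispatch is feasible for the ratings $F'$. Apply Theorem~\ref{th:main} with these ratings and tolerance $\eps/8$. Its output satisfies $|f(p)|\le F'+\eps\nu/8\le F-\eps\nu/8$. \qed
\end{proof}

\begin{remark}
The DC-OPF model of \cite{source} also has limits $|\theta_v|\le\theta_v^{\max}$. To include them, with $1/U\le\theta_v^{\max}\le U$, join each bus to a virtual reference bus by a line of length $\theta_v^{\max}$, and use these lines in the loop rows only. The virtual bus is simulated by aggregations over $V$. The same proof then gives \eqref{eq:feas} with $|\theta_v|\le(1+\eps)\theta_v^{\max}$.
\end{remark}

\section{Lower bounds}

\subsection{Linear inequalities as power networks}

Two-commodity flow is as hard as linear programming \cite{dkz}. We show that the same holds for DC-OPF. Consider a system with integer data and $a_i\ne0$:
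\begin{equation}\label{eq:sys}
l_i\le a_i^\top x\le b_i\quad\text{for all }i,\qquad x\in[-1,1]^k .
\end{equation}
For $\gamma\in(0,1]$, build the following network.
\begin{itemize}
\item There is a hub $o$, and there are two buses $j^+$, $j^-$ for each variable. They are joined to $o$ by lines with $X=F=1$. The injection limits of all these buses are $\pm(2+\sum_i\|a_i\|_1)$.
\item For each row there is a \emph{sensor} bus $i$ with limits $l_i\le-p_i\le b_i$. It is joined to $j^+$ if $a_{ij}>0$ and to $j^-$ if $a_{ij}<0$, by a line with $1/X=F=|a_{ij}|$.
\item For each variable there is one more sensor, with zero injection. It is joined to both $j^+$ and $j^-$ by lines with $X=F=1$.
\item Every sensor is joined to $o$ by a line with $X=1$ and $F=\gamma$.
\end{itemize}
The numbers $l_i$ and $b_i$ enter only the private data.

\begin{lemma}\label{lem:embed}
If $x$ solves \eqref{eq:sys}, then the angles $\theta_{j^\pm}=\pm x_j$, with all other angles zero, give a feasible point with $-p_i=a_i^\top x$. Conversely, let $p$ be a dispatch with $Bf=p$, $|f|\le2F$ and $|f-X^{-1}B^\top\theta|\le\eps F$, where $0\le\eps\le1$. Then $x_j=\theta_{j^+}-\theta_o$ satisfies
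\[
|p_i+a_i^\top x|\le3(\eps+5\gamma)\|a_i\|_1\quad\text{for all }i.
\]
\end{lemma}
\begin{proof}
The first claim is checked by substitution. For the second, set $\theta_o=0$. Take any sensor $i$, and let $\kappa_v$ be the rating of its line to a variable bus $v$. Its line to the hub carries at most $2\gamma$ and forces $|\theta_i|\le3\gamma$. Conservation at $i$ gives
\[
\Bigl|p_i+\sum_v\kappa_v\theta_v\Bigr|\le(\eps+3\gamma)\sum_v\kappa_v+2\gamma\le(\eps+5\gamma)\sum_v\kappa_v .
\]
For the additional sensors this reads $|\theta_{j^+}+\theta_{j^-}|\le2(\eps+5\gamma)$. Now replace $\theta_{j^-}$ by $-x_j$ in the inequality for a row sensor. \qed
\end{proof}

\begin{theorem}\label{th:lp}
Let \eqref{eq:sys} be feasible and have $s$ nonzero coefficients, and let $\zeta\in(0,1]$. In $O(s+k)$ operations one can build a feasible instance of \eqref{eq:opf} with $O(s+k)$ lines, zero costs, and $U$ polynomial in $s+k$, $1/\zeta$ and the largest entry of the data. A point $\hat x\in[-1,1]^k$ that violates each row by at most $\zeta\|a_i\|_1$ can be read off from
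\begin{enumerate}
\item[(a)] any $(\zeta/36)$-feasible dispatch, or
\item[(b)] any dispatch with $|f(p)|\le2F$.
\end{enumerate}
\end{theorem}
\begin{proof}
Add the rows $-1\le x_j\le1$ to the system and take $\gamma=1/\lceil36/\zeta\rceil$. Let $\hat x_j$ be minus the injection at the sensor of the $j$-th added row. Apply Lemma~\ref{lem:embed}, with $\eps=\zeta/36$ in case (a) and $\eps=0$ in case (b). It gives $\|\hat x-x\|_\infty\le\zeta/2$ and $|p_i+a_i^\top x|\le\zeta\|a_i\|_1/2$. \qed
\end{proof}

Suppose that Theorem~\ref{th:main} held with a polylogarithmic dependence on $1/\eps$, or with exact flow equations, even at the price of doubling all ratings. Then every system \eqref{eq:sys} could be solved to high accuracy in nearly linear time. No such algorithm is known.

\subsection{Number of rounds}

We use the pointer chasing problem, which was applied to distributed lower bounds in \cite{ndp}. Alice and Bob hold maps $\sigma_A,\sigma_B$ of $\{1,\dots,K\}$ into itself. Let $\sigma_t=\sigma_A$ for odd $t$ and $\sigma_t=\sigma_B$ for even $t$. Put $z_0=1$ and $z_t=\sigma_t(z_{t-1})$.

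\begin{lemma}[{\cite[Theorem~1.2]{myz}}]\label{lem:pc}
Consider a deterministic protocol with $T-1$ alternating messages, the first sent by Alice. If it finds the parity of $z_T$ with probability at least $2/3$ on uniformly random inputs, then it sends $\Omega(K/T)$ bits.
\end{lemma}

\begin{theorem}\label{th:lower}
\begin{enumerate}
\item[(a)] For every connected graph $G$ there are reactances and ratings, with $U,1/\delta=n^{O(1)}$, for which every deterministic algorithm needs at least $\tau(G)$ rounds to find a $(1,\delta)$-solution.
\item[(b)] For every integer $L\ge2$ and every $\eps\le10^{-3}$ there is a network with $\tau=\Theta(L)$ and $n,U=(L/\eps)^{O(1)}$ on which every randomized algorithm needs $\Omega(L/\eps)$ rounds to find an $(\eps,1/8)$-solution with probability $2/3$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We reduce aggregation to DC-OPF. Take the worst partition, and let the inputs be integers $0\le x_v<2n$. Put $\gamma=\delta=1/(100n^5)$. Choose a spanning tree of each part, and give its lines $X=1$, $F=2n^2$. Give all other lines $X=4n^3/\gamma$, $F=\gamma$. Let $|p_v|\le3n$ and $c_v(p_v)=(p_v+x_v)^2$.

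Let $\bar x_P$ be the mean of $x$ over a part $P$, and put $p^0_v=\bar x_P-x_v$ for $v\in P$. The trees carry $p^0$ with angles of absolute value at most $2n^3$. These angles put flows of at most $\gamma$ on the other lines. So there is a feasible $p^1$ with $\|p^1-p^0\|_\infty\le n\gamma$.

Every $1$-feasible $p$ has $\sum_P|p(P)|\le2n^2\gamma$. Hence the middle term in
\[
c(p)=c(p^0)+2\sum_P\bar x_P\,p(P)+\|p-p^0\|_2^2
\]
is at most $8n^3\gamma$ in absolute value. For a $(1,\delta)$-solution, $c(p)\le c(p^1)+\delta$ gives $\|p-p^0\|_2^2\le18n^3\gamma<1/(4n^2)$. So bus $v\in P$ obtains the sum over $P$ by rounding $|P|(p_v+x_v)$.

(b) \emph{The system.} Put $T=\lfloor1/(96\eps)\rfloor-2$. Take a prime $q=\Theta(L+T)$ that exceeds $L$, $56(T+1)$ and a large absolute constant. Put $K=q^7$. Let $W_1,\dots,W_K\subset\mathbb F_q^2$ be the graphs of the polynomials of degree less than $7$. Each has $q$ points, and two of them share fewer than $7$.

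The variables are $x_{t,j}$ for $0\le t\le T$ and $j\in\mathbb F_q^2$, and one more variable $x_{\rm out}$. Their number $k$ satisfies $k+1\le q^3$. The rows are
\begin{align*}
x_{0,j}&=1 &&\text{for }j\in W_1,\\
l_{t,z,j}\le qx_{t,j}-\textstyle\sum_{i\in W_z}x_{t-1,i}&\le2q &&\text{for }1\le t\le T\text{ and all }z,j,\\
0\le qx_{\rm out}-\textstyle\sum_{i\in W_z}x_{T,i}&\le2q &&\text{for odd }z,\\
-1\le x_{\rm out}&\le1 .
\end{align*}
Here $l_{t,z,j}=0$ if $j\in W_{\sigma_t(z)}$, and $l_{t,z,j}=-2q$ otherwise.

\emph{The network.} Put $\gamma=1/\lceil1/\eps\rceil$. Build two networks as in Lemma~\ref{lem:embed}, each with all $k$ variables. Bob's area has the rows $(t,z,j)$ with even $t$, and Alice's area has all other rows. Join the two hubs, and the two copies of each bus $j^+$, by \emph{ties}. A tie is a path of $L$ lines with $X=1/L$ and $F=\gamma$, whose inner buses have zero injection. The only nonzero cost is $-p_i$ at the sensor of the last row. The public data do not depend on $\sigma_A,\sigma_B$, and $n=O(q^{10})$.

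The diameter is at least $L$. An aggregation takes $O(L)$ rounds, as follows. First form the partial sums along the ties and pass them to the adjacent area buses of the same part. Each hub is adjacent to its whole area, so it can collect all values there and return the sums in $O(1)$ rounds. A part that meets both areas contains a whole tie, along which its two sums are exchanged. The totals are then distributed in the same way. Hence $\tau=\Theta(L)$.

\emph{The cost reveals the parity.} Put $x_{t,j}=1$ for $j\in W_{z_t}$ and $x_{t,j}=7t/q$ otherwise. Put $x_{\rm out}=1$ if $z_T$ is odd and $x_{\rm out}=7(T+1)/q$ otherwise. For $z\ne z_{t-1}$, the mean of $x_{t-1,\cdot}$ over $W_z$ is at most $7t/q$. So all rows hold. Using this $x$ in both areas gives a feasible point with no flow on the ties. If $z_T$ is even, then $c^*\le1/8$, and an $(\eps,1/8)$-solution costs at most $1/4$.

Now let $z_T$ be odd, and let $p$ be $\eps$-feasible. The angle difference across a tie is at most $3\gamma$. So the vectors $x$ that Lemma~\ref{lem:embed} gives in the two areas differ by at most $6\eps$ in each entry. Alice's vector therefore satisfies $|p_i+a_i^\top x|\le24\eps\|a_i\|_1$ for all rows of both areas. By induction on $t$,
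\[
x_{t,j}\ge1-24\eps-48t\eps\quad\text{for }j\in W_{z_t}.
\]
The last two groups of rows then give $c(p)\ge1-48(T+2)\eps\ge1/2$. Thus the output of one bus in Alice's area determines the parity of $z_T$.

\emph{Simulation.} Suppose that an algorithm uses at most $(L-1)\lfloor(T-2)/2\rfloor$ rounds. Fix its random bits so that it succeeds on at least $2/3$ of the inputs. Split the rounds into blocks of $L-1$.

At the start of a block, each player knows the states of the buses in that player's area and of all inner tie buses. The areas are at distance $L$, so each player can simulate that area through the block. Alice and then Bob send the words that their areas put on the ties during the block. After this both can update the inner tie buses.

With Alice's final answer, the protocol has at most $T-1$ messages. It sends at most $T(k+1)L\lceil\log_2n\rceil+1=O(q^5\log q)$ bits. Since $K/T\ge q^6$, this contradicts Lemma~\ref{lem:pc}. \qed
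\end{proof}

\begin{remark}
Up to logarithmic factors, the number of rounds in Theorem~\ref{th:main} is optimal on every graph for fixed $\eps$ among deterministic algorithms. It is also optimal as a function of $\tau$ and $\eps$ among all algorithms. In this sense the rate $1/N$ of \cite{source} cannot be improved even for DC-OPF, while the condition numbers can be removed. The networks in part (b) are not planar and have buses of large degree, so a better dependence on $\eps$ for planar grids is not excluded. The logarithmic factors in Theorem~\ref{th:main} have not been optimized, and we make no claim about practical running times.
\end{remark}

\end{document}
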